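# Each Gate Doubles the Context: The Exact Geometric Expressivity Gap in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Bathula and Joshi showed that a multiplicative gate can turn a flat attention manifold into a curved one. Ungated attention with more tokens can also be curved, so the size of the geometric advantage of gating remained undetermined. We compute it exactly. Consider a sigmoid-gated head with $n$ tokens, width $D$ and a $d$-dimensional input, where $2\le d<\min(n,D)$. For almost all weights, an ungated head needs exactly $n2^D$ tokens to produce a manifold with an open piece isometric to a piece of the gated one. The lower bound extends to transformers of any depth and width, with ReLU and normalization layers: the sizes of their softmaxes must multiply to at least $n2^D$. It assumes no correspondence between the inputs or outputs of the two models, and it already holds for surfaces. Against each fixed architecture, it holds for all weights outside an algebraic hypersurface. The gap concerns exact geometry. With bounded weights and gate logits, $O(nD\log(1/\varepsilon))$ tokens approximate the gated head to accuracy $\varepsilon$.

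## 1 Introduction

The expressivity of attention [1] is usually measured by the functions it computes. One can instead ask which shapes it produces. As the input varies, the output of a layer sweeps out a manifold, and the intrinsic geometry of this manifold is independent of input coordinates and of the way it sits in the output space.

Sigmoid output gates improve large language models [2]. Their effect has been studied through sample complexity [3] and through their relation to attention sinks [4]. Bathula and Joshi [5] proposed a geometric account. They prove that ungated attention is flat when its values are fixed and its weights fill the interior of the simplex. They then use a gate, fed with a suitably chosen smooth function, to produce a spherical patch, and show that curvature is stable and generic under gating.

Curvature alone does not separate the two architectures, because attention weights need not fill the simplex. With $a=1+e^{y_1}$ and $b=1+e^{y_2}$, the map
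$$
y\longmapsto\frac{(2a,\ 2b,\ a^2+b^2-1)}{1+a^2+b^2}
$$
parametrizes a spherical patch. Its denominator is $3+2e^{y_1}+e^{2y_1}+2e^{y_2}+e^{2y_2}$, and its numerator uses the same exponentials. It is therefore an ungated head with five tokens. This raises a quantitative question: how much ungated attention does it take to reproduce a gated geometry?

The closest lower bound is due to Usami, Hara, Tsuboi and Matsuda [6]. They show that one head needs exponentially many tokens to compute the function $\sum_{j=1}^D\sigma(q_j)$ of a query $q\in\mathbb R^D$, and give related bounds for parallel heads. They argue through the cones of query directions on which one key dominates. Su and Liu [7] describe such partitions by Newton polytopes.

This argument does not give a geometric gap. The image of $q\mapsto(\sigma(q_j))_j$ is a flat cube, whose local geometry needs only $D+1$ tokens. An isometry can change the query coordinates arbitrarily. Moreover, a gated head with a two-dimensional input has at most $n+2D$ such cones.

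We overcome these obstacles, with the following contributions:

- We prove that a generic gated geometry costs exactly $n2^D$ ungated tokens, in every dimension $d\ge2$.
- We extend the bound to deep transformers and obtain a sharp exchange rate: each sigmoid removed doubles the number of tokens required.
- We show that, against a fixed architecture, the bound holds on an open dense set of weights and is witnessed by finitely many derivatives of curvature at one point.
- We show that the exponential gap does not extend to approximation on bounded sets.

**Representation-level implication.** An arbitrarily small patch of a gated representation records all $n2^D$ combinations of a selected token and a set of open gates. Any softmax network with the same geometry needs at least that many joint softmax outcomes.

Our upper bound uses the same product construction as [6]. Our last step is also a cone count, carried out in an auxiliary space of high dimension. Reading network structure from complex poles goes back to Fefferman [8] and was developed by Vlačić and Bölcskei [9]. We control the unknown isometry with Ax's theorem [10], which Marcotte and Bruna [11] applied to attention in a study of interpolation.

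## 2 Preliminaries

### 2.1 Notations

**Basic notation.** We write $\Delta^{N-1}\subset\mathbb R^N$ for the closed probability simplex, $\odot$ for the componentwise product, and $\sigma(u)=1/(1+e^{-u})$.

**Fisher–Rao geometry.** As in [5], a map $F$ defines the Gaussian family $\mathcal N(F(y),I)$. Where $F$ is an immersion, its Fisher–Rao metric is
$$(g_F)_{ij}=\langle\partial_iF,\partial_jF\rangle .$$
We write $R$ for the curvature tensor and $S$ for the scalar curvature. A *scalar invariant* is a complete contraction of a tensor product of copies of $S,\nabla S,\nabla^2S,\dots$. Isometries preserve scalar invariants.

**Algebraic functions.** An analytic function on a connected open set is *algebraic* if it satisfies a nonzero polynomial equation in itself and its variables. Such functions form a ring closed under differentiation. Real-analytic algebraic functions are called *Nash functions*, and they are closed under composition [12, Chapter 8].

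**Ax's theorem.** Call holomorphic germs $f_1,\dots,f_r$ in $y\in\mathbb C^d$ *rationally independent* if no nontrivial rational combination of them is constant. Ax [10, Theorem 3] proved that such germs satisfy
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f,e^f)\ge r+\operatorname{rank}(\partial f/\partial y).$$
Append $c_1y_1,\dots,c_dy_d$, with constants $c_k$ chosen to preserve rational independence, and then discard their $d$ exponentials. This gives the form we use:
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(y,f,e^f)\ge d+r. \tag{1}
$$

### 2.2 Problem Setup and Formulation

Throughout, $d\ge2$ and $n,D\ge d+1$.

**Gated attention.** A query $x\in\mathbb R^d$ attends to $n$ tokens with fixed values $U_i\in\mathbb R^D$. The scores $s_i$ and gate logits $\gamma_j$ are affine functions of $x$, normalized so that $s_n=0$. The ungated and gated outputs are
$$
Y(x)=\sum_{i=1}^n\operatorname{softmax}(s(x))_i\,U_i,
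\qquad
\mu(x)=Y(x)\odot\sigma(\gamma(x)).
$$

The *weights* $\theta$ are the entries of the $U_i$ and the linear coefficients of
$$\ell=(s_1,\dots,s_{n-1},\gamma_1,\dots,\gamma_D).$$
The constant terms of $\ell$ are the *biases*. We call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

Put $m=n-1+D$, $t_a=e^{\ell_a}$ for $a\le m$, and $z_j=t_{n-1+j}$. Then $\mu(x)=G(t(x))$, where
$$
G_j=\frac{P_jz_j}{Q_0Q_j},\qquad
P_j=U_{nj}+\sum_{i<n}U_{ij}t_i,\qquad
Q_0=1+\sum_{i<n}t_i,\qquad
Q_j=1+z_j. \tag{2}
$$

**Softmax networks.** A *softmax network* near $y_0\in\mathbb R^d$ computes
$$
\begin{aligned}
\beta^h(y)&=\operatorname{softmax}\Phi_h\bigl(y,\beta^1(y),\dots,\beta^{h-1}(y)\bigr)\in\Delta^{N_h-1},\qquad h=1,\dots,H,\\
F(y)&=\Phi_{H+1}\bigl(y,\beta^1(y),\dots,\beta^H(y)\bigr).
\end{aligned}
$$
Each $\Phi_h$ must be *regular*, meaning Nash on a neighborhood of $\{y_0\}\times\Delta^{N_1-1}\times\dots\times\Delta^{N_{h-1}-1}$. The output dimension is arbitrary. The arguments of the softmaxes are the *scores* of $F$, and the product $N_1\cdots N_H$ is its *budget*.

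This class covers the following components, in any number and order:

- Token embeddings may be arbitrary Nash functions of $y$.
- Linear maps, products and residual connections are regular. So are LayerNorm and RMSNorm with a positive stabilizing constant.
- Each input-dependent row of an attention matrix is one softmax. Its keys and values may depend on the input.
- A sigmoid, tanh or SiLU unit uses one softmax of size $2$.
- ReLU units are free, since every open set contains a smaller one on which each ReLU acts as zero or as the identity.

**Problem formulation.** We say that $F$ *realizes the geometry* of $\mu$ if $F$ is an immersion near $y_0$ and
$$g_F=\psi^*g_\mu$$
for some local diffeomorphism $\psi$. The two patches may be arbitrarily small and located anywhere. We ask:

- What is the least budget that realizes a gated geometry?
- Can depth, width or normalization reduce it?
- Does the answer survive perturbation of the weights, or an error tolerance?

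## 3 Main Results

All proofs appear in the appendix. We begin with the upper bound.

**Proposition 3.1 (Absorbing gates into tokens).** *For every gated head and every $J\subset\{1,\dots,D\}$, there is an ungated head with $n2^{|J|}$ tokens, fixed values and affine scores whose $j$-th output is $\mu_j$ for $j\in J$ and $Y_j$ otherwise.*

Thus every gated geometry is an ungated geometry with $n2^D$ tokens. The construction reproduces the whole function using a single head. Our main result says that nothing is saved by asking only for the geometry and allowing any softmax network.

**Theorem 3.2 (The exact geometric gap).** *Let $\mu$ have generic weights and arbitrary biases. Then $\mu$ is an immersion on a dense open set, and every softmax network that realizes its geometry satisfies*
$$
N_1N_2\cdots N_H\ \ge\ n2^D .
$$

**Corollary 3.3 (Exchange rates).** *The following hold for realizing the geometry of a generic gated head.*

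1. *One ungated head needs exactly $n2^D$ tokens, whatever its width.*
2. *One head together with $q\le D$ sigmoid units, placed anywhere, needs exactly $n2^{D-q}$ tokens.*
3. *A network with $H$ softmaxes of size $N$, in any number of layers, needs $N\ge(n2^D)^{1/H}$. Conversely, $H$ parallel ungated heads with at most $n2^{\lceil D/H\rceil}$ tokens each suffice.*

**Interpretation.** Take $d=2$ and $n=3$. Before gating, the representation is a flat triangle, as in [5, Theorem 3.1]. After gating at width $3$, its geometry costs exactly $24$ ungated tokens. At width $64$ it is still a surface, and it costs exactly $3\cdot2^{64}$.

**Remark 3.4 (Role of the assumptions).** If $d=1$ or $D=d$, the geometry is flat and $d+1$ tokens suffice. Some genericity is needed: if all gate logits have the same linear part, merging tokens with equal keys in Proposition 3.1 leaves at most $n(D+1)$. Regularity on the closed simplex is also needed. If ratios of attention weights were allowed, the single softmax of $(0,\ell_1,\dots,\ell_m)$ would give every $t_a$, and hence $\mu$.

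**From curvature to coordinates.** The first difficulty in Theorem 3.2 is the unknown map $\psi$. A $d$-manifold carries at most $d$ functionally independent invariants, but it can carry more that are algebraically independent.

**Lemma 3.5 (Independent curvature invariants).** *For generic weights and arbitrary biases, $\mu$ is an immersion on a dense open set. It has $2d$ scalar invariants that belong to $\mathbb C(t_1,\dots,t_m)$ and are algebraically independent over $\mathbb C$.*

An isometric network shares these invariants. By Ax's theorem, it can share so many only by sharing exponentials.

**Lemma 3.6 (Isometries are affine in the scores).** *If $F$ realizes the geometry of a generic gated head through $\psi$, then each coordinate of $\psi$ is a constant plus a real linear combination of the scores of $F$.*

Both models can then be expressed through one family of exponentials, which we treat as free complex variables. In these variables the gated head has $n2^D$ dominance cones, separated by poles of its metric. No dominance cone of $F$ can cross these poles, and this gives the bound.

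**From genericity to robustness.** Theorem 3.2 treats all networks at once, and in that form it cannot hold on an open set of weights. Indeed, for rational $\theta$, the map $\mu$ is rational in the coordinates $y_k=e^{x_k/M}$ for a suitable integer $M$. Fixing the competing architecture removes this obstruction.

An *architecture* is a finite program in the input and finitely many real parameters. It may use addition, multiplication, ReLU, normalizers $v\mapsto(\epsilon_0+\|v\|^2)^{-1/2}$ with $\epsilon_0>0$, and maps $v\mapsto\operatorname{softmax}(v+b)$. Each bias $b$ is a parameter vector used nowhere else.

**Theorem 3.7 (An open dense gap of finite order).** *Fix $d,n,D$ and an architecture of budget less than $n2^D$. There are a nonzero polynomial $\Pi$ and an integer $k_0$ such that the following hold whenever $\Pi(\theta)\ne0$, for all biases and all parameters of the architecture.*

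1. *The map $\mu$ is an immersion on a dense open set.*
2. *No linear isometry between a tangent space of $g_F$ and one of $g_\mu$ matches all the tensors $R,\nabla R,\dots,\nabla^{k_0}R$. Here both maps are taken at immersed points, with the ReLU pattern locally constant. In particular, $F$ does not realize the geometry of $\mu$.*

*For a single content-aware ungated head whose tokens are affine in $y$, one polynomial serves all widths and all token counts below $n2^D$.*

In particular, the bound holds for all but a vanishing fraction of the weights on increasingly fine rational grids.

**From exact to approximate geometry.** The last result limits how far the separation can be strengthened. The $C^2$ norm below uses derivatives along unit vectors and the Euclidean norm on outputs.

**Theorem 3.8 (Approximation needs few tokens).** *Let $B\ge2$ and $0<\varepsilon<1/2$. Suppose that the values and the gradients of the $\ell_a$ have norm at most $B$, and that $|\gamma_j|\le B$ on a compact set $C$. Then some ungated head $F$ with fixed values, affine scores and $O(nDB\log(B/\varepsilon))$ tokens satisfies $\|F-\mu\|_{C^2(C)}\le\varepsilon$. The implied constant is absolute.*

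By the Gauss equation, this approximates both the metric and the curvature wherever $\mu$ is an immersion.

## 4 Conclusion

The geometric advantage of a sigmoid output gate is a factor of exactly two per gated coordinate in the softmax budget. It is present in every small patch of a generic representation, and depth, width, ReLU layers and normalization do not reduce it.

The lower bound concerns exact geometry and makes no claim about training. It does not cover activations built from other transcendental functions, such as the error function. We leave open whether a fixed number of tokens below $n2^D$ can approximate a generic gated geometry arbitrarily well using unbounded weights.

## References

[1] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[2] Z. Qiu et al. Gated attention for large language models: Non-linearity, sparsity, and attention-sink-free. NeurIPS, 2025.

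[3] V. Nguyen et al. A statistical theory of gated attention through the lens of hierarchical mixture of experts. arXiv:2602.01468.

[4] Z. Fu, W. Zeng, R. Wang and M. Li. Attention sink forges native MoE in attention layers: Sink-aware training to address head collapse. arXiv:2602.01203.

[5] S. Bathula and A. A. Joshi. Gating enables curvature: A geometric expressivity gap in attention. arXiv:2604.14702.

[6] H. Usami, K. Hara, A. Tsuboi and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943.

[7] Y. Su and Y. Liu. Geometric capacity of transformers: A tropical geometry perspective. arXiv:2604.14727.

[8] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[9] V. Vlačić and H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994.

[10] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93:252–268, 1971.

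[11] S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.

[12] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[13] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[14] S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, Vol. I. Interscience, 1963.

[15] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

## A Appendix

### A.1 Proofs of Main Results

We use two consequences of genericity.

**(G1)** If $q^1,\dots,q^k\in\mathbb Q^m$ are linearly independent and $k\le d$, then the affine functions $q^i\cdot\ell$ have linearly independent gradients. Indeed, a $k\times k$ minor of these gradients is a nonzero polynomial in $\theta$ with rational coefficients.

**(G2)** The functions $t_1(x),\dots,t_m(x)$ are algebraically independent over $\mathbb C$ on every open set. Indeed, by (G1), distinct monomials in them are nonzero multiples of exponentials of distinct linear forms.

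#### A.1.1 Proof of Proposition 3.1

Index the tokens by pairs $(i,A)$ with $i\le n$ and $A\subset J$. Give $(i,A)$ the score $s_i+\sum_{j\in A}\gamma_j$. Its value is $U_i$ with the coordinates in $J\setminus A$ set to zero.

The softmax denominator factors as $\bigl(\sum_ie^{s_i}\bigr)\prod_{j\in J}(1+e^{\gamma_j})$. Under the attention distribution, the index $i$ and the events $j\in A$ are therefore independent. The index has law $\operatorname{softmax}(s)$, and the event $j\in A$ has probability $\sigma(\gamma_j)$. The expected value vector is the stated output. ∎

#### A.1.2 Proof of Lemma 3.5

On functions of $t$, the derivative $\partial/\partial x_k$ acts as $\sum_a(\partial_k\ell_a)\,t_a\,\partial/\partial t_a$. Hence $\det g_\mu$ and all scalar invariants are given by elements of $\mathbb Q(\theta,t)$, evaluated at $t=t(x)$. A nonzero element of this field remains a nonzero function of $t$ when a generic $\theta$ is substituted.

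By (G2) and the Jacobian criterion for algebraic independence, it suffices to find one pair $(\theta,t)$, not necessarily generic, at which $\det g_\mu\ne0$ and some $2d$ invariants have a Jacobian in $t$ of rank $2d$.

**Step 1: A polynomial model.** Let $\Omega\subset\mathbb R^{2d}$ be the open set of pairs $(p,c)$ with positive entries and $c_2<\dots<c_d$. Define
$$
\varphi_c(u)=\frac{u_1^2}{2}+\sum_{i=1}^d\frac{c_iu_i^4}{12}
$$
and
$$
S_c=(\operatorname{tr}\nabla^2\varphi_c)^2-\|\nabla^2\varphi_c\|^2
=2\sum_{j\ge2}c_ju_j^2+2\sum_{i<j}c_ic_ju_i^2u_j^2 .
$$

We claim that the $O(d)$-orbit of $(S_c,\nabla S_c,\dots,\nabla^4S_c)(p)$ determines $(p,c)\in\Omega$. Since $S_c$ has degree four, equal orbits give a Euclidean motion $E$ with $S_{c'}=S_c\circ E$ and $Ep'=p$.

The Laplacian of $S_c$ is a constant plus $4\sum_ic_i\bigl(\sum_{j\ne i}c_j\bigr)u_i^2$. Its only minimum is at the origin, and the same holds for $c'$, so $E$ fixes the origin. The quadratic part of $S_c$ has the distinct eigenvalues $0<2c_2<\dots<2c_d$. Thus $c'_j=c_j$ for $j\ge2$, and $E$ is diagonal with entries $\pm1$. Positivity of $p$ and $p'$ forces $E=I$. The coefficient of $u_1^2u_2^2$ then gives $c_1'=c_1$, proving the claim.

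The polynomial invariants of $O(d)$ on a finite sum of tensor spaces are generated by finitely many complete contractions [13]. They separate orbits because $O(d)$ is compact. These contractions therefore define a smooth injective map on $\Omega$. By the constant rank theorem, it has rank $2d$ somewhere. Fix such a point and $2d$ contractions whose Jacobian is invertible there. Let $I_1,\dots,I_{2d}$ be the corresponding scalar invariants.

**Step 2: Nearly flat graphs.** The graph $u\mapsto(u,\varepsilon\varphi_c(u))$ has metric $I+O(\varepsilon^2)$. By the Gauss equation, its scalar curvature is $\varepsilon^2S_c+O(\varepsilon^4)$. Both expansions are analytic in $(u,c,\varepsilon)$.

If $I_a$ has $q_a$ factors, then $\varepsilon^{-2q_a}I_a$ at $u=p$ converges to the contraction of Step 1, together with its derivatives in $(p,c)$. Fix $\varepsilon>0$ so small that the Jacobian of $(I_a)$ in $(p,c)$ is invertible at the chosen point.

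**Step 3: The graphs are limits of gated heads.** Put $u_j=p_je^{x_j}$ and let $\eta>0$. Choose the affine functions $\ell_a$ so that
$$
t_i=\eta c_iu_i^4/u_1^2,\qquad z_i=\eta u_i\quad(i\le d),\qquad z_{d+1}=\eta u_1^2,
$$
with all remaining $t_a$ equal to $\eta$. Take
$$
U_n=\eta^{-1}\Bigl(e_1+\dots+e_d+\frac\varepsilon2e_{d+1}\Bigr),
\qquad
U_i=\frac{\varepsilon}{12\eta^2}\,e_{d+1}\quad(i\le d),
$$
and set the other values to zero. The weights do not depend on $(p,c)$, which enters only through $t(0)$. By (2),
$$
\mu_j=\frac{u_j}{Q_0Q_j}\quad(j\le d),\qquad
\mu_{d+1}=\frac{\varepsilon\varphi_c(u)}{Q_0Q_{d+1}},\qquad
\mu_j=0\quad(j>d+1).
$$
These expressions extend analytically to $\eta=0$, where every $Q_j$ equals $1$ and we recover the graph of Step 2. For small $\eta>0$, the head is therefore an immersion at $x=0$, and the Jacobian of $(I_a)$ in $(p,c)$ remains invertible. By the chain rule, the Jacobian in $t$ has rank $2d$. ∎

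#### A.1.3 Treating the exponentials as free variables

Fix a softmax network. We also allow finitely many *auxiliary functions* of the form $\Phi(y,\beta^1(y),\dots,\beta^H(y))$ with $\Phi$ regular.

**Exponential coordinates.** List all scores in the order of their softmaxes, followed by the auxiliary functions. Keep each entry that is not a constant plus a rational combination of the entries kept before it. Dividing the kept entries by a suitable common integer gives rationally independent functions $f_1,\dots,f_r$ with the following property. Every entry of the list is a constant plus an integer combination of those $f_a$ kept no later than that entry.

For $T\in(\mathbb C^*)^r$ and $\nu\in\mathbb Z^r$, write $T^\nu=\prod_aT_a^{\nu_a}$. Then $\beta^h(y)=\hat\beta^h(e^{f(y)})$, where
$$
\hat\beta^h_i(T)=\frac{c_{hi}T^{\nu^{hi}}}{\sum_{k=1}^{N_h}c_{hk}T^{\nu^{hk}}},
\qquad c_{hi}>0,\quad \nu^{hi}\in\mathbb Z^r. \tag{3}
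$$

**The complex domain.** By regularity and compactness, all the maps $\Phi$ extend holomorphically to $V\times W_1\times\dots\times W_H$. Here $V$ is a complex ball about $y_0$, and $W_h\subset\mathbb C^{N_h}$ is a convex open neighborhood of the simplex. The open set
$$\{T\in(\mathbb C^*)^r:\ \text{the denominators in (3) are nonzero and }\hat\beta^h(T)\in W_h\text{ for all }h\}$$
contains $(0,\infty)^r$. Let $\mathcal T$ be the connected component containing this orthant, and put $\mathcal D=V\times\mathcal T$.

Substituting $\hat\beta^h(T)$ for $\beta^h$ gives holomorphic functions $\hat F$ and $\hat f_a$ on $\mathcal D$. They are algebraic, since for real $y$ and positive $T$ they are compositions of Nash functions. By the order of the list, $\hat f_a$ depends only on $y,T_1,\dots,T_{a-1}$.

**Leaves.** Define vector fields $\delta_1,\dots,\delta_d$ on $\mathcal D$ as follows. The field $\delta_k$ acts as $\partial/\partial y_k$ on functions of $y$, and recursively
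$$\delta_kT_a=T_a\,\delta_k\hat f_a .$$
Their coefficients are holomorphic and algebraic.

The *leaf* through $(y^*,T^*)\in\mathcal D$ is the graph of the germ $\tau$ at $y^*$ defined recursively by
$$
\tau_a(y)=T_a^*\exp\bigl(\hat f_a(y,\tau_1(y),\dots,\tau_{a-1}(y))-\hat f_a(y^*,T^*)\bigr).
$$
By the chain rule and induction on $a$, restriction to a leaf turns $\delta_k$ into $\partial/\partial y_k$. The *base leaf* is the graph of $e^{f(y)}$. On it, $\hat F$ and $\hat f_a$ restrict to $F$ and $f_a$.

**Lemma A.1 (Every leaf is Zariski dense).** *On every leaf, the functions $y_1,\dots,y_d,\tau_1,\dots,\tau_r$ are algebraically independent over $\mathbb C$. A nonzero algebraic holomorphic function on $\mathcal D$ restricts to a nonzero germ that is algebraic over $\mathbb C(y,\tau)$.*

*Proof.* Suppose inductively that $y,\tau_1,\dots,\tau_{a-1}$ are algebraically independent. Let $\Psi\ne0$ be algebraic and holomorphic on $\mathcal D$, depending only on $y,T_1,\dots,T_{a-1}$. Its minimal equation has the form $\sum_ip_i\Psi^i=0$, where the $p_i$ are polynomials in these variables and $p_0\ne0$. By the inductive hypothesis, $p_0$ remains nonzero on the leaf. So the restriction of $\Psi$ is nonzero and algebraic over $\mathbb C(y,\tau_1,\dots,\tau_{a-1})$.

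A nontrivial rational combination of $\hat f_1,\dots,\hat f_a$ is nonconstant on the base leaf, and hence on $\mathcal D$. Apply the preceding paragraph to such a combination minus any constant. It follows that $\hat f_1,\dots,\hat f_a$ remain rationally independent on the given leaf. Their restrictions are also algebraic over $\mathbb C(y,\tau_1,\dots,\tau_{a-1})$.

Now (1) gives $\operatorname{trdeg}_{\mathbb C}\mathbb C(y,\tau_1,\dots,\tau_a)\ge d+a$, which completes the induction. The second assertion is the first paragraph with $a=r+1$. ∎

#### A.1.4 Proof of Lemma 3.6

Both metrics are analytic, and an isometry is linear in normal coordinates. Thus $\psi$ is analytic. Regard $x=\psi(y)$, $\ell$ and $t$ as germs at $y_0$.

Apply Section A.1.3 without auxiliary functions. Let $\mathbb K$ be the field of meromorphic germs at $y_0$ that are algebraic over $\mathbb C(y,e^f)$. By Lemma A.1, it has transcendence degree $d+r$ and contains $f$, $F$ and all derivatives of $F$. It therefore contains every scalar invariant of $g_F$.

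These invariants equal those of $g_\mu$ composed with $\psi$. By Lemma 3.5, the fields $\mathbb K$ and $\mathbb C(t)$ share $2d$ algebraically independent elements. Adjoining $t$ to $\mathbb K$ thus raises its transcendence degree by at most $m-2d$. Adjoining $x$ raises it by at most $d$ more. Hence
$$
\operatorname{trdeg}_{\mathbb C}\mathbb K(x,t)\le(d+r)+(m-2d)+d=r+m. \tag{4}
$$

Let $k$ be the dimension of the rational vector space
$$
\mathcal Q=\{q\in\mathbb Q^m:\ q\cdot\ell\in\mathbb R+\operatorname{span}_{\mathbb Q}(f_1,\dots,f_r)\}.
$$
We can append $m-k$ of the $\ell_a$ to $f_1,\dots,f_r$ while preserving rational independence. These functions, their exponentials and $y$ all lie in $\mathbb K(x,t)$. Comparing (1) with (4) gives
$$d+r+m-k\le r+m,$$
so $k\ge d$.

Choose linearly independent $q^1,\dots,q^d\in\mathcal Q$. By (G1), the affine map $x\mapsto(q^i\cdot\ell(x))_i$ is invertible. Therefore $x$ is a real affine function of $f$, and each $f_a$ is a multiple of a score. ∎

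#### A.1.5 Proof of Theorem 3.2 and Corollary 3.3

The immersion statement is part of Lemma 3.5. Suppose that $F$ realizes the geometry of $\mu$ through $\psi$. By Lemma 3.6, the functions $\ell_a\circ\psi$ are admissible auxiliary functions. Apply Section A.1.3 again with them included. Then $t_a\circ\psi$ is the restriction to the base leaf of a monomial
$$
\hat t_a(T)=c_aT^{\lambda^a},\qquad c_a>0,\quad\lambda^a\in\mathbb Z^r .
$$
By (G1), the $\ell_a\circ\psi$ are rationally independent. So $\lambda^1,\dots,\lambda^m$ are linearly independent, and $\hat t$ is a submersion. Put $\hat G=G\circ\hat t$ and $\hat Q_j=Q_j\circ\hat t$.

**Step 1: The isometry holds throughout $\mathcal D$.** On the base leaf, the isometry gives
$$
\sum_l(\delta_k\hat F_l)^2=\sum_{l=1}^D(\delta_k\hat G_l)^2,\qquad k=1,\dots,d. \tag{5}
$$
After multiplication by $(\hat Q_0\cdots\hat Q_D)^4$, both sides are algebraic and holomorphic on $\mathcal D$. By Lemma A.1, identity (5) holds between meromorphic functions on all of $\mathcal D$. Its left side is holomorphic.

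**Step 2: No $\hat Q_j$ vanishes on $\mathcal T$.** From (2),
$$
\sum_lG_l^2=\frac{P}{(Q_0\cdots Q_D)^2},
\qquad
P=\sum_{l=1}^DP_l^2z_l^2\prod_{i\ge1,\ i\ne l}Q_i^2 .
$$
The polynomial $P$ does not vanish identically on any hyperplane $Q_j=0$. For $j\ge1$, it restricts to $P_j^2\prod_{i\ge1,\,i\ne j}Q_i^2$, which is nonzero. For $j=0$, setting $z_2=\dots=z_D=0$ leaves $P_1^2z_1^2$, and $P_1$ is not a multiple of $Q_0$ by genericity.

Suppose that the hypersurface $\Sigma=\{\hat Q_j=0\}\subset\mathcal D$ is nonempty. Since $\hat t$ is a submersion, $d\hat Q_j\ne0$ on $\Sigma$. Since $\hat t$ is an open map, $\Sigma$ has a nonempty relatively open subset $\Sigma'$ on which $P\circ\hat t$ and all $\hat Q_i$ with $i\ne j$ are nonzero.

If every $\delta_k\hat Q_j$ vanished on $\Sigma'$, all the fields $\delta_k$ would be tangent to $\Sigma'$. The leaf through a point of $\Sigma'$ would then lie in $\Sigma$, contrary to Lemma A.1. So we may choose $k$ and a point of $\Sigma'$ at which $\delta_k\hat Q_j\ne0$.

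Near this point, the functions $\Gamma_l=\hat Q_j\hat G_l$ are holomorphic. Multiplying (5) by $\hat Q_j^4$ gives
$$
\hat Q_j^4\sum_l(\delta_k\hat F_l)^2=\sum_l\bigl(\hat Q_j\,\delta_k\Gamma_l-\Gamma_l\,\delta_k\hat Q_j\bigr)^2 .
$$
At the chosen point the left side is zero, while the right side equals
$$
(\delta_k\hat Q_j)^2\,\frac{P\circ\hat t}{\prod_{i\ne j}\hat Q_i^2}\ne0 .
$$
This contradiction proves the claim.

**Step 3: Two families of cones.** For each $h$, choose one of the exponent vectors $\nu^{hi}$ in (3). The associated *network cone* is the set of $\omega\in\mathbb R^r$ such that, for every $h$, the chosen vector strictly maximizes $\nu\cdot\omega$ among the distinct exponent vectors of that softmax. Network cones are open and convex. There are at most $N_1\cdots N_H$ of them, and they cover the complement of finitely many hyperplanes.

Define the *gated cones* in the same way, choosing one term from each of $\hat Q_0,\dots,\hat Q_D$. These cones are open and disjoint. The map $\omega\mapsto(\lambda^a\cdot\omega)_a$ is onto $\mathbb R^m$, so all $n2^D$ of them are nonempty.

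**Step 4: Each network cone lies in one gated cone.** Let $\omega$ lie in a network cone, and fix $b>0$. Consider the connected set
$$
\mathcal B_\rho=\{e^{\rho\omega+\zeta}:\ \zeta\in\mathbb C^r,\ \|\zeta\|\le b\}.
$$
As $\rho\to\infty$, the terms of (3) with the dominant exponent outweigh the others uniformly on $\mathcal B_\rho$. So the denominators are eventually nonzero, and each $\hat\beta^h$ converges uniformly to a point of the closed simplex. Since $\mathcal B_\rho$ contains the positive point $e^{\rho\omega}$, we obtain
$$
\mathcal B_\rho\subset\mathcal T\quad\text{for all large }\rho. \tag{6}
$$

Suppose that $\omega$ lies in no gated cone. Then two terms of some $\hat Q_j$ tie for the maximum. At least one of them is a nonconstant term $\hat t_a$. Because of the tie, the positive number
$$
\kappa_\rho=\frac{\hat Q_j-\hat t_a}{\hat t_a}\,(e^{\rho\omega})
$$
stays bounded away from $0$ and $\infty$ as $\rho\to\infty$.

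Choose $v\in\mathbb R^r$ with $\lambda^a\cdot v=1$ and $\lambda^{a'}\cdot v=0$ for $a'\ne a$, and put
$$\zeta_\rho=(\log\kappa_\rho+\pi\sqrt{-1})\,v .$$
Passing from $e^{\rho\omega}$ to $e^{\rho\omega+\zeta_\rho}$ multiplies $\hat t_a$ by $-\kappa_\rho$ and leaves the other terms unchanged. Hence $\hat Q_j(e^{\rho\omega+\zeta_\rho})=0$. The vectors $\zeta_\rho$ are bounded, so (6) places this zero in $\mathcal T$ for large $\rho$. This contradicts Step 2.

Every network cone therefore lies in the union of the gated cones. Being connected, it lies in just one. Each gated cone meets some network cone, because the network cones have dense union. Thus $N_1\cdots N_H\ge n2^D$, which proves the theorem.

The lower bounds in Corollary 3.3 follow from the budgets $N$, $2^qN$ and $N^H$. For the upper bounds in (1) and (2), apply Proposition 3.1 with $|J|=D$ or $|J|=D-q$, and keep the remaining gates. For (3), split the coordinates into $H$ blocks of size at most $\lceil D/H\rceil$. Apply the proposition to each block, set the value coordinates outside that block to zero, and add the heads. ∎

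#### A.1.6 Proof of Theorem 3.7

There are finitely many ways to replace each ReLU by zero or the identity. We treat them separately, multiply the resulting polynomials and take the largest $k_0$. We may thus assume that there are no ReLUs.

Describe a pair of models with base points $x_0,y_0$ by a vector $\xi$ listing:

- the weights $\theta$ and the vector $t(x_0)\in(0,\infty)^m$;
- the point $y_0$ and the network parameters other than the softmax biases;
- the outputs of all softmaxes and normalizers at $y_0$;
- a matrix $A\in\mathbb R^{d\times d}$.

The vectors that occur form a semialgebraic set. Indeed, varying the biases makes $t(x_0)$ any positive vector and makes the softmax outputs any interior points of their simplices. A normalizer output $\rho$ is specified by $\rho>0$ and $\rho^2(\epsilon_0+\|v\|^2)=1$, where $v$ is polynomial in $\xi$.

The derivative of a softmax or normalizer is polynomial in its output, its argument and the derivative of its argument, and the softmax biases do not appear in it. By induction, every derivative of $F$ at $y_0$ is polynomial in $\xi$. Every derivative of $\mu$ at $x_0$ is rational in $\xi$ with nonvanishing denominator.

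Restrict to the semialgebraic subset where both metrics are nondegenerate, and impose
$$
A^*g_\mu(x_0)=g_F(y_0),\qquad
A^*\nabla^kR_\mu(x_0)=\nabla^kR_F(y_0)\quad(k\ge0). \tag{7}
$$
After clearing denominators, these are polynomial equations in $\xi$. By Hilbert's basis theorem, there is $k_0$ such that the metric equation and those with $k\le k_0$ imply the rest.

For analytic torsion-free connections, a linear isomorphism matching the curvature and all its covariant derivatives extends to a local affine isomorphism [14, Chapter VI, Theorem 7.2]. Since the metrics are parallel, every solution of (7) gives a local isometry.

By the Tarski–Seidenberg theorem, the set $\mathcal E$ of weights $\theta$ occurring in solutions of (7) is semialgebraic. By Theorem 3.2 it contains no generic point, so it has empty interior. It therefore lies in the zero set of a nonzero polynomial.

The same argument applies to the weights for which some biases make $\det g_\mu$ vanish identically. That condition says that all derivatives of $\det g_\mu$ vanish at $x_0$, and Lemma 3.5 excludes generic weights. Let $\Pi$ be the product of the two polynomials.

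Finally, consider one head with $N$ tokens affine in $y$. Its scores are polynomials of degree at most two, and its values are affine. The coefficient vectors of the values span a space of dimension at most $N(d+1)$, which embeds isometrically in $\mathbb R^{N(d+1)}$. One architecture therefore covers all widths. Multiplying the polynomials for the finitely many $N<n2^D$ proves the last assertion. ∎

#### A.1.7 Proof of Theorem 3.8

The function $\chi(u)=\sigma(B\log u)$ is holomorphic and bounded by $1$ on the sector $|\arg u|<\pi/(2B)$. This sector contains the Bernstein ellipse of $[1/4,4]$ with parameter $1+c/B$, for an absolute constant $c>0$. The $k$-th Chebyshev coefficient of $\chi$ on this interval is therefore at most $2(1+c/B)^{-k}$ in absolute value [15, Theorem 8.1].

By Markov's inequality, the $k$-th Chebyshev polynomial has $C^2$ norm $O(k^4)$. Truncation at degree $M$ thus gives a polynomial $p(u)=\sum_{k=0}^Mp_ku^k$ with
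$$
\|p-\chi\|_{C^2[1/4,4]}=O\bigl(B^5e^{-c'M/B}\bigr)
$$
for an absolute constant $c'>0$.

On $C$, the functions $u_j=e^{\gamma_j/B}$ take values in $[1/e,e]$ and have $C^2$ norm $O(1)$. The map $Y$ has $C^2$ norm $O(B^3)$. Hence the map $\tilde\mu$ with coordinates $Y_j\,p(u_j)$ satisfies $\|\tilde\mu-\mu\|_{C^2(C)}\le\varepsilon/2$ for some $M=O(B\log(B/\varepsilon))$.

For $\eta>0$, take $n$ tokens with scores $s_i$ and value zero. For each $i\le n$, $j\le D$ and $0\le k\le M$, add a token with
$$
\text{score}\quad s_i+\frac kB\gamma_j+\log\eta,
\qquad
\text{value}\quad\eta^{-1}p_kU_{ij}\,e_j .
$$
This ungated head has $n+nD(M+1)$ tokens, and its output is
$$
F=\frac{\tilde\mu}{1+\eta\sum_{j,k}u_j^k}.
$$
As $\eta\to0$, the output converges to $\tilde\mu$ in $C^2(C)$. A sufficiently small $\eta$ gives $\|F-\mu\|_{C^2(C)}\le\varepsilon$. ∎
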